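# Separable cuts and information processes: dual dynamic programming with an iteration bound independent of the number of units

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multistage stochastic problems in which $N$ units are tied by $m$ almost sure constraints per period, with a slack of bounded price. The noise is stagewise independent and finitely supported, and may be arbitrarily correlated across units. For convex problems, we show that $K$ affine cuts per period can be turned, without loss, into a relaxation of the constraints by conditional expectation with respect to a randomized $K$-state information process. Conversely, such a process yields $K$ additively separable cuts. Running stochastic dual dynamic programming with these cuts gives an algorithm that builds its own information process, together with admissible policies.

For convex units of bounded dimension whose local Bellman functions are uniformly Lipschitz, a damped version of the algorithm reaches an average expected gap of $\varepsilon$ per unit and per period in a number of iterations that is linear in the horizon $T$, and independent of $N$ and of the law of the noise. For reservoirs of bounded capacity this number is $T\exp(O(m/\varepsilon^4))$. At a fixed horizon, $\exp(O(m/\varepsilon^2))$ iterations suffice for reservoirs, and this exponent is optimal. On the same class, affine cuts can require $\exp(N/8)$ iterations.

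## 1 Introduction

Many problems in energy management have the following form. A fleet of $N$ units, each with its own stock and costs, is operated over $T$ periods, and the total output must meet a random demand almost surely. The Bellman function depends on all $N$ stocks and cannot be tabulated. Two ways around this difficulty are in use.

The first is to approximate the Bellman function from below by a maximum of affine functions, as in Stochastic Dual Dynamic Programming (SDDP) [18]. The complexity analyses of this method [13, 23, 16] count the points of a net of the state space, which gives bounds exponential in $N$. Dimension-free bounds have recently been derived from strong convexity [3, 4].

The second is to relax the coupling constraint. Dual Approximate Dynamic Programming (DADP) [7, 6] imposes it only in conditional expectation, given an information process $Y$. The multiplier is then a function of $Y$, and the problem splits into $N$ small dynamic programs. Leclère [15] proved that these relaxations epi-converge when the conditioning $\sigma$-algebras converge in Kudo's sense. Quantitative guarantees are known when the units are independent [20], or independent given a common signal whose history serves as information [9]. In general three questions remain (see [11]). How should $Y$ be chosen? How can one obtain an admissible policy with a guarantee? How does the method compare with SDDP?

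We address these questions through one observation: *the states of an information process are cuts*. In the convex case, every bound obtained from $K$ affine cuts per period is matched by an information process with $K$ states. Every such process in turn produces $K$ cuts of the form $\sum_i v^i(x^i)$ (Theorem 2).

We then run the usual SDDP loop with these separable cuts. Our main result (Theorems 6 and 7) is that, for a given accuracy per unit and per period, the number of iterations no longer depends on $N$. It depends instead on the number $m$ of coupling constraints. We assume bounded prices, stagewise independent noise, and units of bounded dimension with Lipschitz local Bellman functions. We need neither strong convexity nor any independence between units. Nonconvex units are allowed, at the cost of an additional error of order $N^{-1/2}$ per unit and per period.

The proof measures the set of all possible cuts, rather than the state space. We show that this set has Gaussian width of order $\sqrt N$. It follows that all cuts together distinguish only a bounded number of states.

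Several ingredients come from earlier work.

- The correspondence between affine pieces and the nodes of a randomized controller is known for partially observed Markov decision processes [19].
- A single separable approximation is compared with the Lagrangian bound in [1, 10]. Nonlinear cuts obtained by duality appear in [22, 2, 23].
- Counting the progress of a cutting-plane method on a net follows [13, 23, 16], and the use of randomization against nonconvexity follows [8].
- The calculus of Gaussian widths is standard in learning theory [5].

Our bounds count iterations, not running time, and they are very large for small $\varepsilon$. Proposition 9 shows that exponential growth in $1/\varepsilon$ is unavoidable for these cuts. Nested stochastic approximation [14] also depends mildly on the dimension, but its cost is exponential in $T$ and it gives no guaranteed lower bound.

Section 2 states the problem and its relaxation. Section 3 relates cuts to information processes and analyses the algorithm in terms of a covering number. Section 4 bounds this number for two classes of units and gives lower bounds. Section 5 draws the consequences for DADP.

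## 2 Problem statement

The noises $W_1,\dots,W_T$ are independent and each takes finitely many values. None of our estimates depends on the number of these values.

Unit $i\in\{1,\dots,N\}$ has a compact state set $\mathbb X^i$ in a Euclidean space. We set $\mathbb X=\prod_i\mathbb X^i$. For each period $t$ and noise value $w$, the unit has:

- a compact set $\Gamma^i_t(w)$ of admissible triples $(x,u,x')$ of state, finite-dimensional control and next state, with at least one triple for every $x\in\mathbb X^i$;
- a continuous cost $L^i_t(x,u,w)$, with $|L^i_t|\le 1$;
- a continuous output $\theta^i_t(x,u,w)\in\mathbb R^m$, with $|\theta^i_t|_1\le1$.

We write $L_t=\sum_iL^i_t$ and $\Theta_t=\sum_i\theta^i_t$. For $x\in\mathbb X$, we denote by $\Gamma_t(x,w)$ the set of pairs $(u,x')$ admissible for all units. The final cost is $G(x)=\sum_iG^i(x^i)$, with each $G^i$ continuous. The demand $D_t(w)\in\mathbb R^m$ satisfies $|D_t|_1\le N$.

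A slack $z\in\mathbb R^m$, representing for instance unserved demand, costs
$$\varphi(z)=\max_{\lambda\in\mathbb L}\lambda\cdot z,$$
where the set of prices $\mathbb L\subset[-1,1]^m$ is compact, convex and contains $0$. The problem is
$$
\begin{aligned}
\min\quad&\mathbb E\Big[\sum_{t=1}^T\big(L_t(X_t,U_t,W_t)+\varphi(Z_t)\big)+G(X_{T+1})\Big]\\
\text{s.t.}\quad&X_1=x_1,\qquad (U_t,X_{t+1})\in\Gamma_t(X_t,W_t),\\
&\Theta_t(X_t,U_t,W_t)+Z_t=D_t(W_t)\quad\text{a.s.}
\end{aligned}\tag{$\mathcal P$}
$$
The decision $(U_t,X_{t+1},Z_t)$ is taken after observing $W_1,\dots,W_t$. We call the problem *convex* if the sets $\mathbb X^i$ and $\Gamma^i_t(w)$ are convex, the costs are convex, and the outputs are affine. Total costs are of order $NT$, so we measure errors on that scale.

An *information process with $K$ states* is a process $Y_t\in\{1,\dots,K\}$ such that $Y_1$ is deterministic and $Y_{t+1}$ is drawn from a law $p_t(\cdot\mid Y_t,W_t)$. The draw uses fresh randomness and is revealed after the decision of period $t$. If this randomness is appended to $W_{t+1}$, then $(Y_t,W_t)$ is an information variable in the sense of [6, 15].

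The relaxed problem $(\mathcal P_Y)$ is obtained from $(\mathcal P)$ by letting the decision at $t$ depend also on $Y_1,\dots,Y_t$, and by replacing the last constraint with
$$
\mathbb E\big(\Theta_t+Z_t-D_t\mid Y_t,W_t\big)=0. \tag{1}
$$
Every policy admissible for $(\mathcal P)$ is admissible for $(\mathcal P_Y)$, so $\operatorname{val}(\mathcal P_Y)\le\operatorname{val}(\mathcal P)$.

## 3 Cuts and information processes

### 3.1 Preliminaries

The Bellman operator is
$$
\mathcal B_tV(x)=\mathbb E\min_{(u,x')\in\Gamma_t(x,W_t)}\big\{L_t+\varphi(D_t-\Theta_t)+V(x')\big\}.
$$
The Bellman functions are $V_{T+1}=G$ and $V_t=\mathcal B_tV_{t+1}$, and $\operatorname{val}(\mathcal P)=V_1(x_1)$.

A *separable function* is a function $v(x)=v^0+\sum_iv^i(x^i)$, given with this decomposition. Its *components* $v^1,\dots,v^N$ are bounded and lower semicontinuous. We write $\operatorname{osc}f=\sup f-\inf f$.

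The local Bellman operator of unit $i$ at price $\lambda\in\mathbb L$ is
$$
\sigma^i_{t,w,\lambda}f(x)=\min\big\{L^i_t(x,u,w)-\lambda\cdot\theta^i_t(x,u,w)+f(x') : (x,u,x')\in\Gamma^i_t(w)\big\}.
$$
It preserves boundedness and lower semicontinuity.

Suppose that a price $\lambda_w\in\mathbb L$ and a separable function $q_w$ are given for each noise value $w$. We set
$$
S_t[\lambda,q](x)=\mathbb E\min_{(u,x')\in\Gamma_t(x,W_t)}\big\{L_t+\lambda_{W_t}\cdot(D_t-\Theta_t)+q_{W_t}(x')\big\}.
$$
This function is separable, with components $\mathbb E\big[\sigma^i_{t,W_t,\lambda_{W_t}}q^i_{W_t}\big]$. For any constant $\alpha$,
$$
q_w\le\tilde q_w+\alpha\ \text{ for all }w\quad\Longrightarrow\quad S_t[\lambda,q]\le S_t[\lambda,\tilde q]+\alpha. \tag{2}
$$

Let $A$ be a finite family of separable functions, and let $\max A$ be its pointwise maximum. A *price cut over $A$* is a function $S_t[\lambda,q]$ with $q_w\in\operatorname{conv}A$ for all $w$. Since $\lambda\cdot z\le\varphi(z)$, every price cut over $A$ satisfies
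$$
S_t[\lambda,q]\le\mathcal B_t(\max A). \tag{3}
$$

We use two classical facts. The first is the minimax theorem [12]: a maximum over a compact convex set and an infimum over a convex set can be exchanged, provided the function is concave and continuous in the first variable and affine in the second.

The second follows from Hoeffding's lemma. Suppose each of $R_1,\dots,R_K$ is a sum of independent centred variables, with values in intervals whose squared lengths add up to at most $s^2$. Then
$$
\mathbb E\max_kR_k\le s\sqrt{(\ln K)/2}. \tag{4}
$$

Set
$$\Delta(K,B)=\sqrt{mN}+B\sqrt{(N\ln K)/2}.$$

**Lemma 1.** *Let $A$ consist of at most $K$ separable functions whose components have oscillation at most $B$. Let $\Delta=\Delta(K,B)$.*

1. *For every $x\in\mathbb X$, the largest value at $x$ of a price cut over $A$ is attained, and is at least $\mathcal B_t(\max A)(x)-\Delta$.*
2. *For every separable $v\le\mathcal B_t(\max A)$, some price cut over $A$ is at least $v-\Delta$ on all of $\mathbb X$.*

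*If the problem and the functions in $A$ are convex, one can take $\Delta=0$ in the first statement, and also in the second when $v$ is affine.*

*Proof.* Write $q_w=\sum_{f\in A}p_w(f)f$, and let $S[\pi]$ be the cut with parameter $\pi=(\lambda_w,p_w)_w$. The parameter ranges over a compact convex set. The map $\pi\mapsto S[\pi](x)$ is concave and Lipschitz, uniformly in $x$. In particular the maxima below are attained.

Let $\nu=\bigotimes_i\nu^i$ be a finitely supported product probability on $\mathbb X$. We claim that
$$
\max_\pi\int S[\pi]\,d\nu\ \ge\ \int\mathcal B_t(\max A)\,d\nu-\Delta. \tag{5}
$$
The maximization splits over the noise values. For a fixed $w$ it reads
$$
\max_{\lambda,p}\ \inf_\mu\int\Big(L_t+\lambda\cdot(D_t-\Theta_t)+\sum_fp(f)f(x')\Big)d\mu,
$$
where $\mu$ ranges over the finitely supported probabilities on $\prod_i\Gamma^i_t(w)$ whose $x$-marginal is $\nu$. By the minimax theorem, this equals the infimum over $\mu$ of
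$$
\int L_t\,d\mu+\varphi\Big(D_t-\int\Theta_t\,d\mu\Big)+\max_{f\in A}\int f(x')\,d\mu. \tag{6}
$$
Expression (6) depends only on the marginals of $\mu$ on the individual units. We may therefore take the units to be independent under $\mu$.

The function $\varphi$ is $1$-Lipschitz for $|\cdot|_1$. By independence and the Cauchy–Schwarz inequality,
$$\int\Big|\Theta_t-\int\Theta_t\,d\mu\Big|_1d\mu\le\sqrt{mN}.$$
By (4),
$$\int\max_ff\,d\mu\le\max_f\int f\,d\mu+B\sqrt{(N\ln K)/2}.$$
Hence (6) is at least $\int\big(L_t+\varphi(D_t-\Theta_t)+\max A(x')\big)d\mu-\Delta$. Averaging over $w$ proves (5).

In the convex case, the barycentre of $\mu$ is admissible. Applying Jensen's inequality in (6) then gives
$$
\max_\pi\int S[\pi]\,d\nu\ge\mathcal B_t(\max A)(\bar x), \tag{7}
$$
where $\bar x$ is the barycentre of $\nu$.

The first statement follows by taking $\nu=\delta_x$. For the second, the minimax theorem gives
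$$
\max_\pi\inf_x\,(S[\pi]-v)(x)=\inf_\nu\max_\pi\int(S[\pi]-v)\,d\nu,
$$
where $\nu$ ranges over the finitely supported probabilities on $\mathbb X$. The integrand is separable, so $\nu$ can be replaced by the product of its marginals. The right-hand side is then at least $-\Delta$ by (5). In the convex case with $v$ affine, it is nonnegative by (7). ∎

### 3.2 From cuts to information processes and back

Given an information process $Y$ and prices $\lambda_t(y,w)\in\mathbb L$, DADP computes, unit by unit,
$$
v_{T+1,y}=G,\qquad v_{t,y}=S_t\Big[\lambda_t(y,\cdot),\ \sum_{y'}p_t(y'\mid y,\cdot)\,v_{t+1,y'}\Big]. \tag{8}
$$
The *DADP bound* is $\beta(Y,\lambda)=v_{1,Y_1}(x_1)$. It satisfies
$$
\beta(Y,\lambda)\le\operatorname{val}(\mathcal P_Y). \tag{9}
$$
To see this, take any policy admissible for $(\mathcal P_Y)$. The noise $W_t$ is independent of $(X_t,Y_t)$, and $Y_{t+1}$ is drawn after $X_{t+1}$ is chosen. Therefore
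$$
\mathbb E\,v_{t,Y_t}(X_t)\le\mathbb E\big[L_t+\lambda_t(Y_t,W_t)\cdot(D_t-\Theta_t)+v_{t+1,Y_{t+1}}(X_{t+1})\big].
$$
By (1), the middle term has expectation $\mathbb E[\lambda_t\cdot Z_t]\le\mathbb E\varphi(Z_t)$. Summing over $t$ gives (9).

A *$K$-cut model* consists of families $A_1,\dots,A_T$ of at most $K$ separable functions such that, with $A_{T+1}=\{G\}$,
$$\max A_t\le\mathcal B_t(\max A_{t+1})\qquad(1\le t\le T).$$
Its *bound* is $\max A_1(x_1)$. By induction, $\max A_t\le V_t$.

The single-cut version of SDDP produces such models, with affine cuts. The single-cut versions of its integer variant [24], and of the Lipschitz variant [2] with the $\ell^1$ norm, also produce such models.

**Theorem 2.**

1. *For every $K$-state information process and all prices, the functions (8) form a $K$-cut model whose bound is at least $\beta(Y,\lambda)$.*
2. *Consider a $K$-cut model with bound $b$. Suppose that all its components, including those of $G$, have oscillation at most $B$. Then there are a $K$-state information process and prices such that*
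$$\beta(Y,\lambda)\ge b-T\Delta(K,B).$$
3. *If the problem is convex and $A_1,\dots,A_T$ consist of affine functions, one can achieve $\beta(Y,\lambda)\ge b$.*

*Proof.* The first statement follows from (3).

For the other two, let $\Delta$ be $\Delta(K,B)$ or $0$ respectively. Take $A_t$ as the set of states at period $t$. For each $f\in A_t$, Lemma 1 gives a price cut over $A_{t+1}$ that is at least $f-\Delta$. Use its prices as $\lambda_t(f,\cdot)$ and its convex weights as $p_t(\cdot\mid f,\cdot)$.

By (2) and backward induction, the functions (8) satisfy $v_{t,f}\ge f-(T-t+1)\Delta$. It remains to choose for $Y_1$ an element of $A_1$ that is largest at $x_1$. ∎

### 3.3 An algorithm and its convergence in the general case

Fix damping factors $\eta_1,\dots,\eta_T\in[0,1]$. To *damp* a cut $v$ at period $t$ is to replace it by
$$(1-\eta_t)v+\eta_t\inf v.$$
This is a separable minorant of $v$, with components $(1-\eta_t)v^i$. With $\eta_t\equiv0$, the algorithm below is SDDP with price cuts in place of affine cuts.

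**Algorithm.** Set $A_{T+1}=\{G\}$. For $t=T,\dots,1$, let $A_t$ contain the damped price cut over $A_{t+1}$ with zero prices. At iteration $k=1,2,\dots$, let $V^k_t=\max A_t$, and perform two passes.

- *Forward pass.* Let $\pi^k$ be the policy that chooses $(u,x')\in\Gamma_t(x,w)$ minimizing $L_t+\varphi(D_t-\Theta_t)+V^k_{t+1}(x')$, and sets $z=D_t-\Theta_t$. Simulate it on a fresh scenario, obtaining states $x^k_1,\dots,x^k_T$.
- *Backward pass.* For $t=T,\dots,1$, find a price cut over the current $A_{t+1}$ with the largest value at $x^k_t$. Damp it and add it to $A_t$.

Ties are broken by any fixed rule. The parameters of a new cut solve the Lagrangian duals of the one-period problems. Its components are then computed separately for each unit.

Each $\pi^k$ is admissible for $(\mathcal P)$. Denote its expected cost by $J(\pi^k)$. By (3) the families always form a cut model, so
$$V^k_1(x_1)\le\operatorname{val}(\mathcal P)\le J(\pi^k).$$
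We measure progress by
$$
\operatorname{gap}_K=\frac1{NT}\cdot\frac1K\sum_{k=1}^K\mathbb E\big[J(\pi^k)-V^k_1(x_1)\big],
$$
where the expectation is over the simulated scenarios.

We next describe all the cuts that could be generated. Let $\mathcal C_{T+1}=\{G\}$. Let $\mathcal C_t$ be the set of damped versions of the functions
$$
S_t[\lambda,q],\qquad\lambda_w\in\mathbb L,\quad q_w\in\operatorname{conv}\mathcal C_{t+1}. \tag{10}
$$
Then $A_t\subset\mathcal C_t$ at all times.

Let $M(\varepsilon)$ be the least integer $M$ with the following property. For every $t$, the set $\mathbb X$ has a partition into at most $M$ cells such that, on each cell,
$$
\operatorname{osc}(v-\tilde v)\le\varepsilon N\qquad\text{for all }v,\tilde v\in\mathcal C_t. \tag{11}
$$

**Theorem 3.** *Suppose that the components of $G$ and of the functions (10) have oscillation at most $B$. Then, for all $K$ and $\varepsilon>0$,*
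$$
\operatorname{gap}_K\le\varepsilon+\frac BT\sum_{t=1}^T\eta_t+\frac{(4T+B)\,M(\varepsilon)}K+\frac{\Delta(K,B)}N.
$$
*In the convex case the last term can be omitted.*

*Proof.* Let $R^k_t=\mathcal B_tV^k_{t+1}-V^k_t$. By the definition of $\pi^k$, and by telescoping over $t$,
$$
\mathbb E\big[J(\pi^k)-V^k_1(x_1)\big]=\sum_{t=1}^T\mathbb E\,R^k_t(x^k_t). \tag{12}
$$
Let $\Delta=\Delta(K,B)$. In the convex case all cuts are convex, and we take $\Delta=0$.

Fix $t$ and $k\le K$. The family that defines $V^k_{t+1}$ has at most $K$ elements, and it is contained in the family used in the backward pass. By Lemma 1, the new cut has value at least $\mathcal B_tV^k_{t+1}(x^k_t)-\Delta$ at $x^k_t$. Damping lowers it by at most $\eta_tBN$. Hence
$$
R^k_t(x^k_t)\le(V^{k+1}_t-V^k_t)(x^k_t)+\eta_tBN+\Delta. \tag{13}
$$

The function $V^{k+1}_t-V^k_t$ is nonnegative. It has the form $\max_v\min_{\tilde v}(v-\tilde v)$ with $v,\tilde v\in\mathcal C_t$. By (11), its oscillation on each cell is at most $\varepsilon N$. Choose one point $z_j$ in each cell. Then
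$$
\sum_{k=1}^K(V^{k+1}_t-V^k_t)(x^k_t)\le K\varepsilon N+\sum_j\big(V^{K+1}_t-V^1_t\big)(z_j).
$$
We have $V^{K+1}_t\le V_t\le3NT+\sup G$ and $V^1_t\ge-NT+\inf G$. Each term of the last sum is therefore at most $(4T+B)N$.

Sum (13) over $k$ and $t$, use (12), and divide by $KNT$. ∎

## 4 Bounds independent of the number of units

A grid on $\mathbb X$ gives a bound on $M(\varepsilon)$ that is exponential in $N$. We now obtain bounds that do not involve $N$.

### 4.1 A technical lemma

The *Gaussian width* of a subset $\mathcal C$ of a Hilbert space is
$$
\operatorname{gw}(\mathcal C)=\sup_{F\subset\mathcal C\text{ finite}}\ \mathbb E\max_{h\in F}\langle g,h\rangle,
$$
where $g$ is a standard Gaussian vector in a finite-dimensional subspace containing $F$.

The following rules are immediate. Singletons have width zero. Taking the convex hull does not change the width. Widths add under Cartesian products. For $\alpha_j\ge0$,
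$$\operatorname{gw}\Big(\sum_j\alpha_j\mathcal C_j\Big)\le\sum_j\alpha_j\operatorname{gw}(\mathcal C_j).$$
We also use the Sudakov–Fernique inequality [21, Th. 7.2.11], in the following form. If $\Phi$ is an $\ell$-Lipschitz map from $\mathcal C$ into a Hilbert space, then
$$
\operatorname{gw}(\Phi(\mathcal C))\le\ell\operatorname{gw}(\mathcal C). \tag{14}
$$

The next lemma is the dual Sudakov inequality of Pajor and Tomczak-Jaegermann. We recall Talagrand's proof [17, §3.3] in order to fix the constants.

**Lemma 4.** *Let $\mathcal C$ be a subset of a Hilbert space $\mathbb H$ with $\operatorname{gw}(\mathcal C)\le\gamma$, where $\gamma>0$. Let $\psi:\mathbb X\to\mathbb H$ satisfy $\|\psi\|\le r$. For every $\delta>0$, there is a partition of $\mathbb X$ into at most*
$$2\exp\big(128\gamma^2r^2/\delta^2\big)$$
*cells, on each of which $\operatorname{osc}\langle h-\tilde h,\psi(\cdot)\rangle\le\delta$ for all $h,\tilde h\in\mathcal C$.*

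*Proof.* For $F\subset\mathcal C$, define the seminorm $|a|_F=\sup_{h,\tilde h\in F}\langle h-\tilde h,a\rangle$. Suppose that $z_1,\dots,z_n\in\mathbb X$ satisfy $|\psi(z_j)-\psi(z_l)|_{\mathcal C}>\delta/2$ for $j\ne l$. The same inequalities hold for some finite $F\subset\mathcal C$.

Work in the span of $F$ and of the $\psi(z_j)$. Since $\mathbb E|g|_F\le2\gamma$, the symmetric set $Q=\{a:|a|_F\le4\gamma\}$ has Gaussian measure at least $1/2$. The translates $Q+(16\gamma/\delta)\psi(z_j)$ are disjoint. By symmetry,
$$
\mathbb P(g\in Q+a)=e^{-\|a\|^2/2}\,\mathbb E\big[\mathbf 1_Q(g)\cosh\langle g,a\rangle\big]\ge\tfrac12e^{-\|a\|^2/2}.
$$
Hence $n\le2\exp(128\gamma^2r^2/\delta^2)$. Take a maximal such family, and assign each point of $\mathbb X$ to a member within distance $\delta/2$. ∎

### 4.2 Reservoirs

A *reservoir of capacity $c\ge1$* is a unit with $\mathbb X^i=[0,c]$ and admissible triples given by
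$$
u_-\le u\le u_+,\qquad0\le x'\le\min(\bar c,\ x+a-u).
$$
Here $u$ is the release, $a\ge0$ is the inflow, $\bar c\in[0,c]$ is the current capacity, and $-1\le u_-\le0\le u_+\le1$. Water can be spilled freely.

The cost $L(u)$ is convex and $1$-Lipschitz, with $L(0)=0$. The output is $bu$, where $b\in\mathbb R^m$ and $|b|_1\le1$. The data $u_\pm,a,\bar c,L,b$ may depend on $(i,t,w)$ in any way. The final cost $G^i$ belongs to the set $\mathcal V$ of convex, nonincreasing, $2$-Lipschitz functions on $[0,c]$.

A problem made of such units is convex. A thermal plant is a reservoir with ample inflow.

The key fact is that a Bellman step does not expand the $L^2$ distance between marginal values of water. For fixed data and $\alpha\in[-1,1]$, set
$$\sigma_\alpha f(x)=\min_{u,x'}\{L(u)-\alpha u+f(x')\},$$
where the minimum is over admissible pairs.

**Lemma 5.** *The operator $\sigma_\alpha$ maps $\mathcal V$ into $\mathcal V$. For $f,\tilde f\in\mathcal V$ and $\alpha,\tilde\alpha\in[-1,1]$,*
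$$
\big\|(\sigma_\alpha f)'-(\sigma_{\tilde\alpha}\tilde f)'\big\|^2_{L^2(0,c)}\le\|f'-\tilde f'\|^2_{L^2(0,c)}+2(\alpha-\tilde\alpha)^2.
$$

*Proof.* The spill $x+a-u-x'$ lies in $[0,c+a+1]$. Thus $\sigma_\alpha f(x)=F(x+a)$, where $F$ is the infimal convolution of three convex functions:

- $u\mapsto L(u)-\alpha u$ on $[u_-,u_+]$;
- $f$ on $[0,\bar c]$;
- the zero function on $[0,c+a+1]$.

The domain of $F$ is the sum of these intervals. It contains $[a,a+c]$ and does not depend on $(\alpha,f)$.

For a convex Lipschitz function $h$ on an interval $[s_0,s_1]$, the right derivative of its conjugate at $y$ is $s_0+\operatorname{Leb}\{h'\le y\}$. Conjugates add under infimal convolution. Therefore $F'$ is the nondecreasing rearrangement of the function obtained by placing $L'-\alpha$, $f'$ and $0$ side by side.

In particular $F'\ge-2$. Moreover $\sigma_\alpha f$ is convex, and it is nonincreasing because additional water can be spilled. Hence $\sigma_\alpha f\in\mathcal V$.

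Before rearrangement, the functions associated with $(\alpha,f)$ and $(\tilde\alpha,\tilde f)$ differ by $\tilde\alpha-\alpha$ on an interval of length at most $2$. They differ by $f'-\tilde f'$ on a copy of $[0,\bar c]$, and they agree elsewhere.

Rearrangement preserves $L^2$ norms and, by the Hardy–Littlewood inequality, does not decrease inner products. So it does not increase $L^2$ distances. Restricting to $[a,a+c]$ completes the proof. ∎

**Theorem 6.** *Suppose that all units are reservoirs of capacity $c$, and let $\varepsilon\in(0,1]$. The following hold for every $N$ and every law of the noise.*

1. *Without damping, $\operatorname{gap}_K\le2\varepsilon$ as soon as*
$$K\ge\frac{8T+4c}\varepsilon\exp\Big(\frac{256\,m\,c\,T^2}{\varepsilon^2}\Big).$$
2. *With $\eta_t\equiv\varepsilon/(2c)$, $\operatorname{gap}_K\le3\varepsilon$ as soon as*
$$K\ge\frac{8T+4c}\varepsilon\exp\Big(\frac{1024\,m\,c^3}{\varepsilon^4}\Big).$$

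*Proof.* Let $\eta$ be the common value of the damping factors. The set $\mathcal V$ is convex and contains $0$. By Lemma 5 and induction, the components of all cuts belong to $\mathcal V$, before and after damping. We can thus take $B=2c$.

For a separable $v$, let $v'=((v^i)')_i\in\mathbb H=L^2(0,c)^N$. Let $\mathcal C'_t=\{v':v\in\mathcal C_t\}$.

Fix $t$ and $w$, and let $b^i$ be the corresponding output vectors. Consider the set
$$E_w=\big\{(\sqrt2\,b^i\cdot\lambda)_i:\lambda\in\mathbb L\big\}\subset\mathbb R^N.$$
Its width satisfies
$$
\operatorname{gw}(E_w)\le\sqrt2\ \mathbb E\Big|\sum_ig_ib^i\Big|_1\le\sqrt{2m}\,\Big(\sum_i|b^i|_2^2\Big)^{1/2}\le\sqrt{2mN}.
$$
By Lemma 5, the map
$$
\Phi_w:\ \big(q',(\sqrt2\,b^i\cdot\lambda)_i\big)\longmapsto\big((\sigma^i_{t,w,\lambda}q^i)'\big)_i
$$
is well defined and $1$-Lipschitz on $(\operatorname{conv}\mathcal C'_{t+1})\times E_w$. By (10),
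$$
\mathcal C'_t=(1-\eta)\sum_w\mathbb P(W_t=w)\ \Phi_w\big((\operatorname{conv}\mathcal C'_{t+1})\times E_w\big).
$$
The rules of §4.1 give
$$
\operatorname{gw}(\mathcal C'_t)\le(1-\eta)\big(\operatorname{gw}(\mathcal C'_{t+1})+\sqrt{2mN}\big).
$$
Since $\operatorname{gw}(\mathcal C'_{T+1})=0$, we obtain
$$\operatorname{gw}(\mathcal C'_t)\le H\sqrt{2mN},\qquad H=\min(T,1/\eta).$$

Now let $\psi(x)=(\mathbf 1_{[0,x^i]})_i$. Then $v(x)=v(0)+\langle v',\psi(x)\rangle$ and $\|\psi(x)\|^2\le cN$. Lemma 4 with $\delta=\varepsilon N$ yields
$$
M(\varepsilon)\le2\exp\big(256\,m\,c\,H^2/\varepsilon^2\big), \tag{15}
$$
in which $N$ has cancelled. Both statements follow from Theorem 3. ∎

### 4.3 Lipschitz units

We now allow general units, possibly nonconvex and with several state variables each. The constants become much larger.

Let $\Lambda\ge1$. We say that the units are *$(d,\Lambda)$-Lipschitz* if $\mathbb X^i\subset[0,1]^d$ and there are convex sets $\mathcal V^i_t$ of functions on $\mathbb X^i$ such that:

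- each $\mathcal V^i_t$ contains $0$, and its elements are $\Lambda$-Lipschitz for $|\cdot|_\infty$;
- $G^i\in\mathcal V^i_{T+1}$;
- $\sigma^i_{t,w,\lambda}\mathcal V^i_{t+1}\subset\mathcal V^i_t$ for all $w$ and all $\lambda\in\mathbb L$.

This is a condition on individual units. Here are two cases in which it holds.

Suppose first that the control set does not depend on the state, that the dynamics is $\varrho$-Lipschitz in the state, and that the cost and output are $1$-Lipschitz in the state. Then $\sigma^i_{t,w,\lambda}$ maps $\ell$-Lipschitz functions to $(2+\varrho\ell)$-Lipschitz functions. With uniformly Lipschitz final costs, the condition holds with $\Lambda$ independent of $N$. If $\varrho<1$, then $\Lambda$ is also independent of $T$.

Suppose next that $\mathbb X^i\subset\{0,1\}^d$. Then the condition always holds, with $\Lambda=4T+\max_i\operatorname{osc}G^i$.

**Theorem 7.** *Suppose that the units are $(d,\Lambda)$-Lipschitz. Let $\varepsilon\in(0,1]$ and let $H\ge1$ be an integer. Take $\eta_t=1$ when $H$ divides $t$, and $\eta_t=0$ otherwise. Set $n=\lceil8H\Lambda/\varepsilon\rceil^d$ and*
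$$
K=\Big\lceil\frac{8T+2\Lambda}\varepsilon\exp\Big(\frac{512\,m^2H^2(2n)^H}{\varepsilon^2}\Big)\Big\rceil.
$$
*Then, for every $N$ and every law of the noise,*
$$
\operatorname{gap}_K\le2\varepsilon+\frac\Lambda T\Big\lfloor\frac TH\Big\rfloor+\sqrt{\frac mN}+\Lambda\sqrt{\frac{\ln K}{2N}}.
$$
*In the convex case the last two terms can be omitted.*

The choice $H=T+1$ gives the undamped algorithm. In the convex case, the choice $H=\lceil\Lambda/\varepsilon\rceil$ gives $\operatorname{gap}_K\le3\varepsilon$ with $K\le C(m,d,\Lambda,\varepsilon)\,T$.

*Proof.* By induction, the components of the functions (10) belong to $\mathcal V^i_t$, and so do those of their damped versions. We can thus take $B=\Lambda$. By Theorem 3, it suffices to prove
$$
M(\varepsilon)\le2\exp\big(512\,m^2H^2(2n)^H/\varepsilon^2\big). \tag{16}
$$

*Discretization.* Let $\rho=\varepsilon/(8H\Lambda)$. Partition each $\mathbb X^i$ into at most $n$ sets of diameter at most $\rho$, and choose a representative in each set. For a separable $v$, let $\mathcal Rv$ be obtained by evaluating each component at the representative of its argument. The map $\mathcal R$ is linear and nonexpansive for the uniform norm. If the components of $v$ are $\Lambda$-Lipschitz, then $\|\mathcal Rv-v\|_\infty\le\Lambda\rho N$.

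Call $t$ a *starting period* if $t=T+1$ or $H$ divides $t$. At such a period, $\mathcal C_t$ either equals $\{G\}$ or consists of functions with zero components. We then set $\hat{\mathcal C}_t=\mathcal R\mathcal C_t$. At the other periods we set
$$
\hat{\mathcal C}_t=\big\{\mathcal RS_t[\lambda,q]:\lambda_w\in\mathbb L,\ q_w\in\operatorname{conv}\hat{\mathcal C}_{t+1}\big\},
$$
with minima read as infima.

Suppose that $t$ is not a starting period, and that every element of $\mathcal C_{t+1}$ is within uniform distance $e$ of $\hat{\mathcal C}_{t+1}$. The same then holds for their convex hulls. For $v=S_t[\lambda,q]\in\mathcal C_t$, choose approximations $\hat q_w$ of the $q_w$. By (2),
$$
\|v-\mathcal RS_t[\lambda,\hat q]\|_\infty\le\|v-\mathcal Rv\|_\infty+e\le\Lambda\rho N+e.
$$
Every period is at most $H-1$ steps before a starting period. Therefore every element of $\mathcal C_t$ is within $H\Lambda\rho N=\varepsilon N/8$ of an element of $\hat{\mathcal C}_t$.

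*Width.* Represent an element of $\hat{\mathcal C}_t$ by the vector of the values of its $N$ components at the representatives. Let $\gamma_t$ be the Gaussian width of this set of vectors. At a starting period, $\gamma_t=0$.

For each unit,
$$
\|\sigma^i_{t,w,\lambda}f-\sigma^i_{t,w,\tilde\lambda}\tilde f\|_\infty\le\|f-\tilde f\|_\infty+|\lambda-\tilde\lambda|_\infty.
$$
Fix $w$, square this inequality, and sum over units and representatives. The squared Euclidean distance between the vectors obtained from $(q,\lambda)$ and $(\tilde q,\tilde\lambda)$ is at most
$$2n\big(|q-\tilde q|_2^2+N|\lambda-\tilde\lambda|_2^2\big).$$
Since $\operatorname{gw}(\sqrt N\,\mathbb L)\le m\sqrt N$, inequality (14) and averaging over $w$ give
$$\gamma_t\le\sqrt{2n}\,\big(\gamma_{t+1}+m\sqrt N\big).$$
Hence $\gamma_t\le mH(2n)^{H/2}\sqrt N$ for all $t$.

*Covering.* Let $\psi(x)$ be the $0$–$1$ vector that marks the representative of each $x^i$. Then $\|\psi(x)\|^2=N$. Each element of $\hat{\mathcal C}_t$ equals, up to a constant, the inner product of its vector with $\psi(x)$.

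Apply Lemma 4 with $\delta=\varepsilon N/2$. The number of cells is bounded as in (16). On each cell, a difference of two elements of $\mathcal C_t$ has oscillation at most $\varepsilon N/2+4\cdot\varepsilon N/8=\varepsilon N$. ∎

### 4.4 Lower bounds

Theorem 6 has no analogue for affine cuts, however they are chosen.

**Proposition 8.** *For every $N$ and every even $T$, there is a problem with $N$ reservoirs of capacity $1$ and piecewise linear costs with the following property. Every $K$-cut model with affine cuts and $K\le e^{N/8}$ has bound at most $\operatorname{val}(\mathcal P)-NT/16$.*

*Proof.* Take $x_1=0$ and $G=0$, with zero outputs and zero demand.

- At odd periods, no release is allowed, $\bar c=1$, and the inflows are independent and uniform on $\{0,1\}$.
- At even periods, $u\in[0,1]$, $L(u)=-\min(u,1/2)$ and $a=\bar c=0$.

Storing the whole inflow is optimal. Under this policy, $X_t$ is uniform on $\{0,1\}^N$ at even periods. For any cut model, telescoping along this policy gives
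$$
\operatorname{val}(\mathcal P)-\max A_1(x_1)\ge\sum_t\mathbb E\big[\big(\mathcal B_t(\max A_{t+1})-\max A_t\big)(X_t)\big],
$$
and all terms are nonnegative.

Let $t$ be even, and set $y^i=x^i-1/2$. Up to an affine function, $\mathcal B_t(\max A_{t+1})$ equals $|y|_1/2$. Subtract the same affine function from the cuts. Each cut becomes an affine function $\alpha+h\cdot y$ that is at most $|y|_1/2$ on $[-1/2,1/2]^N$.

Evaluate this inequality at the point with $y^i=\operatorname{sign}(h^i)/2$ where $|h^i|>1/2$, and $y^i=0$ elsewhere. This gives $\alpha\le-\frac12\sum_i(|h^i|-1/2)^+$. It follows that $\alpha+h\cdot y\le\bar h\cdot y$ on the cube, where $\bar h$ is $h$ truncated to $[-1/2,1/2]^N$.

At a uniformly random vertex, $|y|_1/2=N/4$. By (4), the expected maximum of the $K$ cuts is at most $\sqrt{(N\ln K)/8}\le N/8$. Each of the $T/2$ even periods therefore contributes at least $N/8$. ∎

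In this example one separable cut per period is exact. Together with Theorem 2, this shows that, on convex problems, information processes never need more states than SDDP needs cuts, and can need exponentially fewer.

The next example shows that the exponent $m/\varepsilon^2$ in Theorem 6(1) is optimal at a fixed horizon.

**Proposition 9.** *Let $m\ge1$, let $n$ be even, and set $N=mn$ and $\varepsilon=1/(64\sqrt n)$. There is a problem with $T=2$ and $N$ reservoirs of capacity $1$ with the following property. If $K\le e^{mn/192}$, every $K$-state DADP bound is below $\operatorname{val}(\mathcal P)-\varepsilon NT$, and the algorithm has $\operatorname{gap}_K>\varepsilon$.*

*Proof.* Divide the units into $m$ zones of size $n$, and divide each zone into pairs. Let $l(i)$ be the zone of unit $i$. Take $x_1=0$, zero local and final costs, $\bar c=1$ and $\mathbb L=[0,1]^m$.

At period 1 there is no demand and no release. In each pair, an independent fair coin selects one unit, which receives inflow $1$. The other unit receives nothing. Let $a^i$ be the inflows, and set $y^i=a^i-1/2$. The $y^i$ sum to zero in each zone.

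At period 2 there is no inflow and $u\in[0,1]$. Let $s^i$ be independent uniform signs. With $(e_l)$ the canonical basis of $\mathbb R^m$, set
$$b^i=\tfrac12(1+s^i)\,e_{l(i)},\qquad D_2=\tfrac12\sum_ib^i.$$

It is optimal to store everything and then release everything. The slack in zone $l$ is then $-\frac12\sum_{l(i)=l}s^iy^i$. A sum of $n$ independent signs has mean absolute value at least $\sqrt{n/3}$, by Hölder's inequality and its fourth moment. Thus
$$\operatorname{val}(\mathcal P)\ge\frac m8\sqrt{n/3}.$$

Consider a price cut at period 2. Its value at the state $(a^i)_i$ is
$$-\tfrac12\sum_ih^iy^i,\qquad h^i=\mathbb E[\lambda_{l(i)}s^i].$$
Bessel's inequality in each zone gives $\sum_i(h^i)^2\le m$. Grouping the terms by pairs, we can apply (4) with $s^2=m/2$. The expected maximum of $K$ such cuts is therefore at most
$$\tfrac12\sqrt{m\ln K}\le\frac m{16}\sqrt{n/3}.$$

This expected maximum dominates the corresponding DADP bound. It also dominates the bounds $V^k_1(x_1)$ for $k\le K$, since damping only lowers cuts. The error is thus at least
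$$\frac m{16}\sqrt{n/3}=\frac{NT}{32\sqrt{3n}}>\varepsilon NT.\qquad∎$$

## 5 Dual Approximate Dynamic Programming

We return to the questions of the introduction. Theorem 2 and Proposition 8 compare DADP with SDDP. The next corollary gives an information process and an admissible policy.

**Corollary 10.** *The families $A_t$ held at the start of iteration $K$ define an information process $Y$ with $K$ states and prices $\lambda$ such that*
$$
0\le\operatorname{val}(\mathcal P)-\mathbb E\operatorname{val}(\mathcal P_Y)\le\operatorname{val}(\mathcal P)-\mathbb E\,\beta(Y,\lambda)\le NT\operatorname{gap}_K.
$$
*If $k$ is drawn uniformly from $\{1,\dots,K\}$, the policy $\pi^k$ satisfies the almost sure constraints of $(\mathcal P)$, and*
$$\mathbb EJ(\pi^k)\le\operatorname{val}(\mathcal P)+NT\operatorname{gap}_K.$$

*Proof.* Each element of $A_t$ lies below the price cut over $A_{t+1}$ that generated it. Use the prices and weights of that cut as in the proof of Theorem 2, with $\Delta=0$. This gives $\beta(Y,\lambda)\ge V^K_1(x_1)$. The conclusions follow from (9) and from
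$$V^k_1(x_1)\le V^K_1(x_1)\le\operatorname{val}(\mathcal P)\le J(\pi^k)\qquad(k\le K).\qquad∎$$

Under the assumptions of Theorem 6, or of Theorem 7 in the convex case, a number of states independent of $N$ therefore gives any prescribed accuracy per unit and per period. In contrast with the epi-convergence argument of [15], no convergence of $\sigma$-algebras or of minimizers has to be assumed.

The policy differs in one respect from the recovery heuristic of [11]. That heuristic values the future by the sum of the local Bellman functions at the state that $Y$ actually reaches. The policy $\pi^k$ uses the largest such sum over all states. This choice is what gives the identity (12).

The same estimates also describe the Bellman function on the whole state space.

**Corollary 11.** *Suppose that all units are reservoirs of capacity $c$, and let $\varepsilon\in(0,1]$. For every $t$, there is a family $A_t$ of at most $2\exp(256\,m\,c\,T^2/\varepsilon^2)$ separable convex functions such that*
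$$0\le V_t-\max A_t\le(T-t+1)\,\varepsilon N\qquad\text{on }[0,c]^N.$$

*Proof.* We proceed backward from $A_{T+1}=\{G\}$, without damping. Given $A_{t+1}\subset\mathcal C_{t+1}$, let $v_x$ be a price cut over $A_{t+1}$ that is largest at $x$. By Lemma 1, $v_x(x)=\mathcal B_t(\max A_{t+1})(x)$.

Choose one point $z$ in each cell of a partition satisfying (11) and (15). Let $A_t$ consist of the cuts $v_z$. For $x$ in the cell of $z$,
$$
\mathcal B_t(\max A_{t+1})(x)-v_z(x)=(v_x-v_z)(x)\le(v_x-v_z)(z)+\varepsilon N\le\varepsilon N.
$$
The operator $\mathcal B_t$ is monotone and commutes with the addition of constants. The result follows by induction. ∎
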